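\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\coeff}{coeff}
\DeclareMathOperator{\lm}{lm}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Lexicographic Gr\"obner Basis Preconditioning Can Double the Double Exponent of Cylindrical Algebraic Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Before building a Cylindrical Algebraic Decomposition (CAD) it is common to replace the Equational Constraints (ECs) of the input by their reduced Gr\"obner basis. England, Bradford and Davenport argued that this lowers the worst case complexity, leaving open whether the basis can have more polynomials in the main variable than there were ECs. We show that the replacement raises the worst case.

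Without it, polynomially many constraints of polynomial degree in $n$ variables need at most $2^{2^{n+o(n)}}$ cells. We construct two ECs, with degree and number of terms $O(n^2)$, for which the algorithm of those authors gives five cells under a suitable designation. Their reduced lexicographic basis has $2^{2^{n-o(n)}}$ elements in the main variable, and every sign-invariant CAD for it has at least $2^{2^{2n-o(n)}}$ cells. Whichever basis elements are designated, the algorithm then either builds that many cells or fails. The constant $2$ in $2n$ is optimal.

The other monomial orderings allowed by their analysis do not remove the effect. For fixed $n$ and growing degree $d$, the worst case exponent of $d$ is below $2^n$ without preconditioning, and at least $2^{3n/2-O(1)}$ with any of these orderings.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{SEC:Intro}

\subsection{Cylindrical algebraic decomposition}

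Cylindrical Algebraic Decomposition (CAD), due to \citet{Collins1975}, reduces questions about real polynomial constraints to the inspection of finitely many cells. Its cost is governed by the number of those cells. For $m$ polynomials of degree at most $d$ in each of $n$ variables, $(3md)^{2^n-1}$ cells suffice (see Lemma~\ref{lem:Upper}).

We call $\log_2\log_2 C$ the \emph{double exponent} of a cell count $C$. If $m$ and $d$ are polynomial in $n$, the double exponent is therefore at most $n+o(n)$. The examples of \citet{DH88} and \citet{BD07} show that it must grow linearly with $n$.

\subsection{Equational constraints and Gr\"obner bases}

An \emph{Equational Constraint} (EC) of a formula is a polynomial equation that holds at all its real solutions. \citet{McCallum1999,McCallum2001} used ECs to shrink the projection phase of CAD, and \citet{EBD20} gave an algorithm which also uses them in lifting. We refer to the latter as the \emph{EC algorithm}.

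A separate idea, going back to \citet{BH91}, is \emph{preconditioning}: the equations of the input are replaced by their Gr\"obner Basis (GB). Their experiments, and those of \citet{WBD12} and \citet{HEDP16}, found this often helpful and sometimes harmful. \citet{ED16} and \citet[Sections 7 and 8]{EBD20} argued that it improves the worst case, since a GB offers ECs of lower degree than iterated resultants do. On that view the slowdowns are a feature of particular inputs.

That analysis assumes that preconditioning does not increase the number of polynomials. \citet[Section 7.4]{EBD20} consider an increase in the main variable unlikely, but note that they have not excluded it. This leaves three questions.
\begin{itemize}
\item How many polynomials in the main variable can the GB of a few ECs contain?
\item Can preconditioning produce more cells than \emph{any} unpreconditioned input with the same $m$, $d$ and $n$?
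\item If so, can this be avoided by the freedom their analysis leaves in the monomial ordering?
\end{itemize}

\subsection{Earlier bounds}

Doubly exponential lower bounds for GBs begin with the construction of \citet{MM82}. \citet{Huynh1986} obtained such a bound for the number of basis elements, and \citet{Yap1991} raised the double exponent for their degree to about $n/2$. These examples use a growing number of generators. They also stay below the CAD upper bound, and so do not answer the second question. \citet{CS05} showed that lexicographic bases have high degree even for curves in three-dimensional space defined by two equations.

On the CAD side, \citet{DEMU23} observed that the discriminants kept by the reduced projection operators still have uncontrolled degree. That may prevent the double exponent from falling below $n$, but cannot lift it above $n+o(n)$. We know of no earlier result showing that preconditioning makes the worst case worse.

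\subsection{Contribution and plan}

We answer the three questions for reduced GBs, using only two ECs. They determine the last two variables up to finitely many complex values, as \citet[Section 7.3]{EBD20} require, and their real solution set is a linear subspace.

For the pure lexicographic ordering and input of polynomial size, the worst case double exponent after preconditioning is $2n\pm o(n)$ (Theorems~\ref{thm:Upper} and~\ref{thm:Lex}). The lower bound holds even for radical ideals with smooth varieties. It applies to every sign-invariant CAD for the basis, and to every run of the EC algorithm that designates from the basis and does not fail. For all orderings that are lexicographic in the two constrained variables, with $n$ fixed and $d$ growing, the exponent of $d$ is at least $2^{\lfloor 3n/2\rfloor-11}$ (Theorem~\ref{thm:Any}).

Section~\ref{SEC:Background} fixes terminology. In Section~\ref{SEC:Hiding} we hide a module in two ECs so that projection does not see it but a GB computation does. Section~\ref{SEC:Systems} defines ideals with very many generators by small linear systems. In Section~\ref{SEC:Hyperplanes} we turn those generators into parallel hyperplanes, whose number is then roughly squared by each projection. Thus almost every variable is used for two squarings, one by the GB and one by the CAD. The bounds are collected in Section~\ref{SEC:Complexity}, their limits are discussed in Section~\ref{SEC:Caveats}, and we summarise in Section~\ref{SEC:Summary}.

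\section{Background Material}
\label{SEC:Background}

\subsection{CAD terminology}

A CAD partitions $\R^n$ into finitely many connected semi-algebraic cells whose projections to the first $i$ coordinates are equal or disjoint, for every $i$. Those projections form the \emph{induced} CAD of $\R^i$, which has no more cells than the original. If $X$ is a union of cells, then so is the cylinder over the projection of $X$ to $\R^i$. A CAD is \emph{sign-invariant} for a set of polynomials if each has constant sign on each cell.

The \emph{main variable} of a polynomial is the greatest variable in it. The polynomial is \emph{nullified} over a set of values of the lower variables if all its coefficients in the main variable vanish there. Unless stated otherwise, degree means degree in each variable separately.

\subsection{Projection operators and the EC algorithm}

Let $B$ be a set of distinct irreducible polynomials with the same main variable, and let $F\subseteq B$. The operators of \citet{McCallum1998,McCallum1999,McCallum2001}, in the form used by \citet{EBD20}, are
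\begin{align*}
P(B)&=\res(B)\cup\disc(B)\cup\coeff(B),\\
P_F(B)&=P(F)\cup\{\res(f,g)\mid f\in F,\ g\in B\setminus F\},\\
P_F^*(B)&=P_F(B)\cup\disc(B\setminus F)\cup\coeff(B\setminus F).
\end{align*}
Here $\res(B)$ is the set of pairwise resultants. Constants and constant factors are ignored.

The EC algorithm \citep[Algorithm 1]{EBD20} first \emph{designates}, for each variable, at most one primitive EC with that main variable. It then runs three phases.
\begin{itemize}
\item \emph{Projection.} Let $A_n$ be the set of input polynomials. Given $A_i$, let $B_i$ consist of those irreducible factors of its elements that involve the $i$th variable. The factors of the designated EC, if any, form $F_i\subseteq B_i$. Then $A_{i-1}$ consists of the contents of $A_i$ and a projection of $B_i$. The operator is $P$ if nothing is designated. Otherwise it is $P_{F_i}$ for $i\in\{2,n\}$, and $P^*_{F_i}$ for the other $i$.
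\item \emph{Base.} If no EC is designated for the first variable, the real line is split at all real roots of $A_1$.
\item \emph{Lifting.} A cell on which the EC designated for the previous variable is non-zero is extended to a single cylinder. Over any other cell the cylinder is split by $F_i$, or by $B_i$ if nothing is designated. If one of these polynomials is nullified over that cell, the algorithm returns FAIL.
\end{itemize}
An irreducible factor of an element of some $A_j$ is a \emph{projection factor}. Since contents are passed down, a projection factor whose main variable is the $i$th belongs to $B_i$.

\subsection{Orderings and preconditioning}

Our examples have $n=k+4$ variables, ordered as
\begin{equation}
\label{eq:Order}
x_1\prec x_2\prec u_1\prec u_2\prec x_3\prec\dots\prec x_k\prec y\prec z .
\end{equation}
We write $R_j=\Q[x_1,\dots,x_j]$ and $R=R_k$.

A \emph{$(z,y)$-ordering} is a monomial ordering that compares exponents of $z$ first and exponents of $y$ second. These are the orderings allowed for two ECs by \citet[Section 7.3]{EBD20}. They include the pure lexicographic ordering for (\ref{eq:Order}), which we call \emph{lex}.

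We write $\lm(f)$ for the leading monomial of $f$, and $\lm(N)$ for the set of leading monomials of the non-zero elements of a set $N$. Given $f_1$ and $f_2$, let $\G$ be the reduced GB of the ideal $(f_1,f_2)$. The original and preconditioned formulae are
\[
\phi:=(f_1=0\land f_2=0)\qquad\text{and}\qquad \psi:=\bigwedge_{g\in\G}g=0 .
\]

\section{Hiding a Module in Two ECs}
\label{SEC:Hiding}

\subsection{The construction}

We store the module in the coefficients of one EC. Storing data in the coefficients of one generator, modulo powers of variables, is a device used by \citet{McCullough2011} for a different purpose. Reading it back from leading coefficients follows the partial elimination ideals of \citet{Green1998}.

Fix a $(z,y)$-ordering. Give $u_1,u_2,y$ positive integer \emph{grades}, and give all other variables grade $0$. Fix $r\geq1$, and call the monomials in $u_1,u_2,y$ of grade $r$ the \emph{labels}. The modules below are $R$-submodules of the free $R$-module spanned by the labels.

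\begin{definition}
An element $H$ of such a module $N$ is \emph{reduced} if it has leading coefficient $1$, if $\lm(H)$ is minimal in $\lm(N)$ under divisibility, and if no other monomial of $H$ lies in $\lm(N)$.
\end{definition}

By division, each minimal element of $\lm(N)$ is the leading monomial of a reduced element. If two modules involve disjoint sets of labels, their reduced elements remain reduced in the direct sum.

Let $N$ be free with basis $c_1,\dots,c_{s-1}$, where $s$ is even, and let $\lambda:N\to R$ be $R$-linear. Let $Y$ and $U$ be distinct labels that do not occur in $N$, with $Y$ a power of $y$. For $\varepsilon\in\{0,1\}$ define
\begin{equation}
\label{eq:ECs}
f_1=z^{s+1}+\varepsilon z,\qquad
f_2=Y+\sum_{i=1}^{s-1}\bigl(c_i-\lambda(c_i)U\bigr)z^i+Uz^s .
\end{equation}

\begin{lemma}
\label{lem:Embed}
The basis $\G$ consists of $f_1$ and of homogeneous polynomials of positive grade. For every reduced $H\in N$ it contains a polynomial $G_H$ of degree $s$ in $z$, with leading coefficient $H$ in $z$, such that
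\[
G_H|_{z=0}=\lambda(H)\,Y .
\]
\end{lemma}

\begin{proof}
The ideal $I=(f_1,f_2)$ is homogeneous for the grading, and hence so are the elements of $\G$. Homogeneous elements of $I$ of grade less than $r$ are multiples of $f_1$. This gives the first claim.

Let $W$ be the set of elements of $I$ of grade $r$ and degree at most $s$ in $z$. These are the remainders of $\beta f_2$ modulo $f_1$, where $\beta=\sum_{i=0}^s\beta_iz^i$ with $\beta_i\in R$. Division by $f_1$ replaces $z^{s+i}$ by $-\varepsilon z^i$ for $1\leq i\leq s$. So the remainder has constant term $\beta_0Y$, and its coefficient of $z^s$ is
\begin{equation}
\label{eq:Top}
\beta_s(Y-\varepsilon U)+\sum_{i=1}^{s-1}\beta_{s-i}\bigl(c_i-\lambda(c_i)U\bigr)+\beta_0U .
\end{equation}
The $s+1$ elements multiplying the $\beta_i$ form a basis of $N'=RY\oplus N\oplus RU$. Hence taking the coefficient of $z^s$ is a bijection from $W$ to $N'$. It follows that a monomial of grade at most $r$ and degree at most $s$ in $z$ lies in $\lm(I)$ if and only if it is $z^s\mu$ with $\mu\in\lm(N')$.

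Now $H$ is reduced in $N'$, so $z^s\lm(H)$ is minimal in $\lm(I)$. Let $G_H\in\G$ have this leading monomial. Then $G_H\in W$. Its leading coefficient $H'\in N'$ has the same leading term as $H$, and no other monomial in $\lm(N')$. Thus $H'-H\in N'$ has no monomial in $\lm(N')$, and so $H'=H$.

Equating (\ref{eq:Top}) with $H$ gives $\beta_s=0$, then $H=\sum_i\beta_{s-i}c_i$, and finally $\beta_0=\sum_i\beta_{s-i}\lambda(c_i)=\lambda(H)$.
\end{proof}

\begin{example}
Let $u_1,u_2,y$ have grade $r=1$. Take $c_1=u_1$, $U=u_2$, $Y=y$, $\varepsilon=0$ and $\lambda(c_1)=x_1$. Then
\[
f_1=z^3,\qquad f_2=u_2z^2+(u_1-x_1u_2)z+y .
\]
Besides $f_1$, $f_2$ and $yz^2$, the basis contains
\[
G_{u_1}=u_1z^2+(y+x_1u_1-x_1^2u_2)z+x_1y,
\]
the remainder of $(z+x_1)f_2$. The resultant of $z$ with $f_2$ is $y$, but its resultant with $G_{u_1}$ is $x_1y$. So preconditioning splits the real line at $x_1=0$.
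\end{example}

\subsection{The effect on CAD}

Since $s$ is even, the only real root of $f_1$ is $0$. So the real solution set of both $\phi$ and $\psi$ is $\{y=z=0\}$. In particular, no non-zero EC has main variable below $y$.

\begin{lemma}
\label{lem:Runs}
With $z$ and $y$ designated, the EC algorithm decomposes $\R^n$ into five cells for $\phi$. If it is run on $\psi$ with an element of $\G\setminus\{f_1\}$ designated for the variable $z$, it returns FAIL.
\end{lemma}

\begin{proof}
We have $\res(z,g)=\pm g|_{z=0}$, and $f_2|_{z=0}=Y$. So for $\phi$ the only projection factor below $z$ is $y$. The CAD of $\R^{n-2}$ has one cell and that of $\R^{n-1}$ has three. Only the cylinder over $y=0$ is split, giving five.

Now let $g\in\G\setminus\{f_1\}$ be designated. It has positive grade, so it is nullified over the origin of $\R^{n-1}$. As $g$ is primitive, the same holds for some factor $g'\in F_n$. Suppose the algorithm reaches its last lift, and consider the cell containing the origin. Any EC designated for $y$ vanishes there, so this cell is to be split. The coefficients of $g'$ lie in $P(F_n)$ and are therefore sign-invariant on that cell \citep[proof of Theorem 4]{EBD20}. Hence $g'$ is nullified over it.
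\end{proof}

For $\varepsilon=0$ the five-cell run is the standard one: designate $f_1$, and then the EC found by taking its resultant with $f_2$. For $\varepsilon=1$ it designates the only factor of $f_1$ with a real root.

Call a run on $\psi$ \emph{viable} if the designation for the variable $z$ is $f_1$, or its factor $z$, or nothing. The designation for $y$ is unrestricted. By Lemma~\ref{lem:Runs}, all other runs that designate from $\G$ fail.

\begin{definition}
A polynomial in $R$ of total degree one is \emph{forced} if it is a projection factor in every viable run, and its zero set in $\R^n$ is a union of cells in every sign-invariant CAD for $\G$.
\end{definition}

\begin{lemma}
\label{lem:Forced}
(a) If $H\in N$ is reduced and $\lambda(H)$ has total degree one, then $\lambda(H)$ is forced.
(b) If two forced polynomials have the same main variable and a non-constant resultant, then that resultant is forced.
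\end{lemma}

\begin{proof}
(a) In a viable run, $A_{n-1}$ contains the content of $G_H$, and also $g|_{z=0}$ for every $g\in B_n\setminus\{z\}$. Since $G_H|_{z=0}=\lambda(H)Y$ is non-zero, it is a product of such polynomials. So $\lambda(H)$ divides one of them.

In a sign-invariant CAD for $\G$, the sets $\{f_1=0\}$ and $\{G_H=0\}$ and the solution set of $\psi$ are unions of cells. Hence so is $\{z=0,\ y\neq0,\ \lambda(H)=0\}$. The cylinder over its projection to $\R^{n-2}$ is $\{\lambda(H)=0\}$.

(b) The main variable is some $x_j$, for which there is no EC, so the operator $P$ produces the resultant. Its zero set is obtained by intersecting the two hyperplanes, projecting to the variables below $x_j$, and taking the cylinder.
\end{proof}

\section{Large Ideals from Small Linear Systems}
\label{SEC:Systems}

\begin{definition}
A \emph{system} is a finite set of homogeneous linear equations with coefficients in $\mathbb{Z}[x_1,\dots,x_k]$, in which every unknown has a \emph{level} $j$ with $2\leq j\leq k$. In a \emph{solution}, an unknown of level $j$ must take a value in $R_j$. One unknown $h$ is distinguished, and the system \emph{defines} the set of values of $h$ in solutions. Its \emph{size} is the total number of unknowns, equations and terms of coefficients.
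\end{definition}

Membership in an ideal of $R_j$ with given generators is expressed by one equation, with a new unknown of level $j$ for each generator. Restrictions by level are known as nested conditions in Artin approximation, where their connection with elimination is studied by \citet{CPR19}.

\subsection{One variable for each squaring}

The merging step below is a linear analogue of the trick of \citet{Heintz1983}, by which several copies of a formula are replaced by one.

\begin{lemma}
\label{lem:Nested}
Let $e\geq2$ and $p,q\geq1$, with $q(p+3)<k$, and put $E=e^{2^{pq}}$. The ideal $(x_1,x_2)^E$ of $R_2$ is defined by a system of size $O(q2^p)$ in which $h$ has level $2$ and all levels are less than $k$. Its coefficients have degree at most $e$, and the integers in them have absolute value at most $2^p$.
\end{lemma}

\begin{proof}
The substitution $x_2=x_1x_3$ maps the monomials $x_1^ax_2^b$ to the distinct monomials $x_1^{a+b}x_3^b$. So $h\in R_2$ lies in $(x_1,x_2)^E$ if and only if $h-g\in(x_2-x_1x_3)R_3$ for some $g\in x_1^ER_3$.

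Call a requirement $g\in(\eta-\xi^D)R_j$ a \emph{test} of exponent $D$ and level $j$. Here $g$ is an unknown of level $j$ and $\xi,\eta\in\{0,x_1,\dots,x_j\}$. We have to express one test of exponent $E$ and level $3$, and we use two reductions.

\emph{Splitting.} Substituting $x_{j+1}=\xi^D$ shows that
\[
(\eta-\xi^{D^2})R_j=R_j\cap\bigl(x_{j+1}-\xi^D,\ \eta-x_{j+1}^D\bigr)R_{j+1}.
\]
So a test of exponent $D^2$ and level $j$ may be replaced by an equation $g=g'+g''$ and two tests of exponent $D$ and level $j+1$.

\emph{Merging.} The tests $g_i\in(\eta_i-\xi_i^D)R_j$, for $i=1,\dots,2^p$, all hold if and only if there is $g\in(x_{j+3}-x_{j+2}^D)R_{j+3}$ with
\[
g-g_i\in(x_{j+1}-i,\ x_{j+2}-\xi_i,\ x_{j+3}-\eta_i)R_{j+3}\quad\text{for all } i .
\]
Given $g$, substitute $(i,\xi_i,\eta_i)$ for $(x_{j+1},x_{j+2},x_{j+3})$. This leaves $g_i\in R_j$ unchanged and proves the $i$th test. Conversely, suppose $g_i=(\eta_i-\xi_i^D)\gamma_i$. By interpolation choose $\gamma\in R_{j+1}$ with value $\gamma_i$ at $x_{j+1}=i$, and take $g=(x_{j+3}-x_{j+2}^D)\gamma$. So the $2^p$ tests may be replaced by $2^p$ equations and one test of level $j+3$.

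Perform $q$ stages, each consisting of $p$ rounds in which all current tests are split, and merge between consecutive stages. This leaves $2^p$ tests of exponent $e$ and level $3+pq+3(q-1)=q(p+3)$, which we write directly as equations. Each stage contributes $O(2^p)$ to the size.
\end{proof}

\subsection{Two variables for each squaring, without levels}

We will enforce levels through lex. For other orderings we use a reversible counter machine, after \citet{MM82}. The rate of two variables per squaring was first achieved by \citet{Yap1991}, and we prove the form that we need.

\begin{lemma}
\label{lem:Plain}
Let $e\geq2$ and $j\geq0$, with $2j+6\leq k$, and put $E=e^{2^j}$. The ideal $(x_1,x_2)^E+(x_3,\dots,x_k)$ of $R$ is defined by a system in which all levels equal $k$. Its size is $O(3^j+k)$ and its coefficients have degree at most $e$.
\end{lemma}

\begin{proof}
A \emph{machine} has finitely many states and rules $\mu\sP\leftrightarrow\nu\sQ$, where $\mu,\nu$ are monomials of $R$ and $\sP,\sQ$ are states. A \emph{configuration} is a monomial times a state. A rule may be multiplied by any monomial and applied in either direction, and this divides the configurations into classes. Choose distinct variables $\kappa_i,\bar\kappa_i$ ($1\leq i\leq j+1$) and $\theta_1,\theta_2$ among $x_3,\dots,x_k$. A monomial is \emph{$i$-clean} if it is free of $\kappa_1,\bar\kappa_1,\dots,\kappa_i,\bar\kappa_i$.

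For $i\leq j$ and an $i$-clean variable $v$, we build a machine $M_i(v)$ with two terminal states $\sA,\sZ$ that \emph{simulates} the rule $\sA\leftrightarrow v^{D}\sZ$, where $D=e^{2^i}$. This means that from an $i$-clean configuration at a terminal, the machine and the rule reach the same configurations at terminals.

The machine $M_0(v)$ is the rule itself. For $M_{i+1}(v)$, write $\kappa,\bar\kappa$ for $\kappa_{i+1},\bar\kappa_{i+1}$ and take
\[
\sA\leftrightarrow\kappa^D\sP,\qquad
\sQ\leftrightarrow v^D\sP,\qquad
\sZ\leftrightarrow\bar\kappa^D\sP,\qquad
\kappa\sP\leftrightarrow\bar\kappa\sQ .
\]
The first three are implemented by copies of $M_i(\kappa)$, $M_i(v)$ and $M_i(\bar\kappa)$ with disjoint sets of inner states. Cut a derivation from an $i$-clean configuration at its visits to the four named states. By induction on the pieces, we may treat the copies as rules.

Let $\mu$ be $(i+1)$-clean, allowing a negative exponent of $v$. Consider
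\[
\mu\sA,\quad \mu v^{D^2}\sZ,\quad
\mu\kappa^{D-t}\bar\kappa^tv^{tD}\sP,\quad
\mu\kappa^{D-t}\bar\kappa^tv^{(t-1)D}\sQ\qquad(0\leq t\leq D).
\]
The members of this list without negative exponents form a set closed under the four rules. If $\mu$ has no negative exponent, then increasing $t$ step by step leads from $\mu\sA$ to $\mu v^{D^2}\sZ$. So $M_{i+1}(v)$ simulates $\sA\leftrightarrow v^{D^2}\sZ$.

Now write $\kappa,\bar\kappa$ for $\kappa_{j+1},\bar\kappa_{j+1}$, and use two copies of $M_j$ to form the machine
\[
\sA\leftrightarrow\kappa^E\sP,\qquad
\sZ\leftrightarrow\bar\kappa^E\sP,\qquad
x_1\bar\kappa\sP\leftrightarrow\theta_1\kappa\sP,\qquad
x_2\bar\kappa\sP\leftrightarrow\theta_2\kappa\sP .
\]
The configurations at $\sP$ in the class of $x_1^ax_2^b\sZ$ are those of the form
\[
x_1^{a-t}x_2^{b-t'}\theta_1^{t}\theta_2^{t'}\kappa^{t+t'}\bar\kappa^{E-t-t'}\sP .
\]
Hence that class contains no other configuration at $\sZ$, and it contains one at $\sA$ exactly when $a+b\geq E$.

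In the free $R$-module on the states, let $K$ be generated by $\sA$ and by the differences $\mu\sP-\nu\sQ$ of all rules, including those inside the copies. Put $J_0=\{g\in R\mid g\sZ\in K\}$. Then $(x_1,x_2)^E\subseteq J_0$. If $a+b<E$, summing coefficients over the class of $x_1^ax_2^b\sZ$ is a $\Q$-linear functional that vanishes on $K$. So $x_1^ax_2^b$ occurs in no element of $J_0$.

Thus $J_0+(x_3,\dots,x_k)$ is the stated ideal. The condition $g\sZ\in K$ takes one equation per state, and $h-g\in(x_3,\dots,x_k)$ takes one more.
\end{proof}

\section{From Linear Systems to Hyperplanes}
\label{SEC:Hyperplanes}

\begin{definition}
\label{def:Cost}
For a pair of the form (\ref{eq:ECs}), preconditioning \emph{costs at least $C$ cells} if both of the following hold.
\begin{itemize}
\item Every sign-invariant CAD for $\G$ induces at least $C$ cells on the real line.
\item Every viable run of the EC algorithm on $\psi$ builds at least $C$ cells in its base phase.
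\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:Main}
Take either the system of Lemma~\ref{lem:Nested} with lex, or that of Lemma~\ref{lem:Plain} with any $(z,y)$-ordering. Let $\sigma$ be its size. There is a pair (\ref{eq:ECs}) with integer coefficients such that $\G$ has more than $E$ elements with main variable $z$, and preconditioning costs at least
\[
\binom{E+1}{2^{n-6}}
\]
cells. The pair has $O(\sigma+n^2)$ terms, degree at most $e+1$ in each $x_i$, and degree $O(\sigma+n^2)$ in the other variables. The polynomial $f_2$ is monic in $y$. In the first case it is linear in $y$, and in the second the pair is independent of the ordering.
\end{lemma}

\begin{proof}
Let $l\in\{2,k\}$ be the level of $h$ and let $J\subseteq R_l$ be the ideal defined. It is a monomial ideal, and each $\mu_a=x_1^ax_2^{E-a}$ with $0\leq a\leq E$ is a minimal generator.

\emph{Step 1: the module.} Write $\alpha_3=h$. Add unknowns $\alpha_1,\alpha_2$ of level $l$ and the conditions
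\begin{equation}
\label{eq:Eval}
\begin{aligned}
\alpha_1-\alpha_3&\in(x_1-2,\ x_2-1,\dots,x_l-1)R_l,\\
\alpha_2-\alpha_3&\in(x_1-1,\ x_2-1,\dots,x_l-1)R_l .
\end{aligned}
\end{equation}
Let the enlarged system have unknowns $\alpha_1,\dots,\alpha_t$ and equations $L_i(\alpha)=0$ for $t<i\leq t'$. Put $r=t'+k^2+2$. We choose monomials $w_1,\dots,w_{t'}$, each a monomial of $R$ times its own label, with $w_1\prec w_2\prec w_3$. For all $\alpha\in R^t$, regardless of levels, set
\[
\Psi(\alpha)=\sum_{i\leq t}\alpha_iw_i+\sum_{i>t}L_i(\alpha)w_i .
\]
Distinct summands cannot cancel, so $\Psi$ is injective and $N_0=\Psi(R^t)$ is free. We need the following two properties.
\begin{enumerate}
\item[(i)] If $\alpha$ is a solution and $3<i\leq t$, every monomial of $\alpha_iw_i$ is below $w_1$.
\item[(ii)] If $\alpha$ is not a solution, $\Psi(\alpha)$ has a monomial that exceeds $\mu w_3$ for every monomial $\mu$ of $R_l$.
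\end{enumerate}

In the second case, give $u_1,u_2,y$ grade $1$, put $Y=y^r$, and otherwise use only the labels $y^iu_1^{r-i}$ with $i<r$. Take the $w_i$ to be such labels, with the exponent of $y$ increasing along the list
\[
w_4,\dots,w_t,\quad w_1,w_2,w_3,\quad w_{t+1},\dots,w_{t'} .
\]
Then (i) and (ii) hold for every $(z,y)$-ordering.

In the first case, give $u_1,u_2$ grade $1$ and $y$ grade $r$. Put $Y=y$, $U_i=u_1^{r-i}u_2^i$ and $\Pi=x_3x_4\cdots x_k$. Define
\[
w_i=\begin{cases}
\Pi U_i/x_{j+1}&\text{if $3<i\leq t$ and $\alpha_i$ has level $j$},\\
\Pi U_i&\text{otherwise.}
\end{cases}
\]
For (i), multiplying $\Pi U_i/x_{j+1}$ by a monomial of $R_j$ gives a monomial that agrees with $w_1$ in the variables above $x_{j+1}$, and has a smaller exponent of $x_{j+1}$.

For (ii), note from (\ref{eq:Order}) that both $x_3\Pi$ and the $\Pi U_i$ with $i>3$ exceed $\mu w_3$ for all monomials $\mu$ of $R_2$. If $L_i(\alpha)\neq0$, then $\Psi(\alpha)$ has a monomial that is at least $\Pi U_i$. If an unknown $\alpha_i$ of level $j$ lies outside $R_j$, it has a monomial that is at least $x_{j+1}$. This gives a monomial of $\Psi(\alpha)$ that is at least $\Pi U_i$ when $i>3$, and at least $x_3\Pi$ when $i\leq3$.

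\emph{Step 2: its reduced elements.} For each monomial $\mu\in J$ there is a solution with $\alpha_1=\alpha_2=\alpha_3=\mu$. So $\mu w_3\in\lm(N_0)$ by (i). There are also solutions in which $\alpha_3=0$, one of $\alpha_1,\alpha_2$ is zero, and the other is any listed generator of its ideal in (\ref{eq:Eval}). Hence $x_iw_1$ and $x_iw_2$ lie in $\lm(N_0)$ for all $i\leq l$.

Suppose $\lm(\Psi(\alpha))$ divides $\mu_aw_3$. It has the label of $w_3$, so it is $\mu w_3$ for a monomial $\mu$ of $\alpha_3$ dividing $\mu_a$. By (ii), $\alpha$ is a solution. So $\mu\in J$, and $\mu=\mu_a$. Thus $\mu_aw_3$ is minimal in $\lm(N_0)$.

Let $H_a=\Psi(\alpha)$ be the reduced element with this leading monomial. Again $\alpha$ is a solution by (ii). Every monomial of $\alpha_3w_3$ then lies in $\lm(N_0)$, so $\alpha_3=\mu_a$. In the same way $\alpha_1$ and $\alpha_2$ must be constants. Now (\ref{eq:Eval}) gives $\alpha_1=2^a$ and $\alpha_2=1$. Defining $\lambda(\Psi(\alpha))=x_k\alpha_2-\alpha_1$ on $N_0$, we obtain
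\begin{equation}
\label{eq:Parallel}
\lambda(H_a)=x_k-2^a\qquad(0\leq a\leq E).
\end{equation}

Write $x_0=0$. For each ordered pair of distinct $i,j\in\{0,\dots,k-1\}$, add to $N_0$ a summand $RV_{ij}$ with $V_{ij}$ an unused label, and set
\begin{equation}
\label{eq:Links}
\lambda(V_{ij})=x_k-x_i+x_j .
\end{equation}
If necessary add one more such summand, with $\lambda=0$, to make the rank odd. Call the result $N$, and let $U$ be a further unused label. As basis take the images under $\Psi$ of the unit vectors, together with the added labels.

The pair (\ref{eq:ECs}) now has the stated size and shape. All $H_a$ and $V_{ij}$ are reduced in $N$, so Lemma~\ref{lem:Embed} gives more than $E$ basis elements with main variable $z$.

\emph{Step 3: projection.} By Lemma~\ref{lem:Forced}(a), the polynomials (\ref{eq:Parallel}) and (\ref{eq:Links}) are forced. What follows is the familiar growth of Fourier--Motzkin elimination. Let $\Sigma_b$ be the set of sums of $b$ elements of $\{1,2,4,\dots,2^E\}$, with repetition allowed. We claim that, for $v=k-1,\dots,1$, the polynomial
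\[
x_i-x_j-c
\]
is forced whenever $i,j\in\{0,\dots,v\}$ are distinct and $c\in\Sigma_{2^{k-1-v}}$.

For $v=k-1$ it is, up to sign, a resultant of (\ref{eq:Parallel}) and (\ref{eq:Links}). To pass from $v$ to $v-1$, observe that for distinct $i,j<v$,
\[
\res_{x_v}(x_i-x_v-c,\ x_v-x_j-c')=\pm(x_i-x_j-c-c').
\]
Lemma~\ref{lem:Forced}(b) proves the claim.

At $v=1$ we find that $x_1-c$ is forced for every $c\in\Sigma_{2^{k-2}}$. Each such $c$ is a point cell of the real line in both parts of Definition~\ref{def:Cost}. Distinct sets of powers of two have distinct sums, so $|\Sigma_b|\geq\binom{E+1}{b}$. Finally, $k-2=n-6$.
\end{proof}

\section{Complexity Analysis of Preconditioning}
\label{SEC:Complexity}

\subsection{Upper bounds}

We first record a form of the standard estimate for CAD \citep[compare][Section 6]{EBD20}.

\begin{lemma}
\label{lem:Upper}
Any $m$ polynomials of degree at most $d$ in $n$ variables have a sign-invariant CAD with at most $(3md)^{2^n-1}$ cells. On a formula in these polynomials, each CAD built by the EC algorithm obeys the same bound.
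\end{lemma}

\begin{proof}
Suppose that at some stage the product of the distinct irreducible factors has degree at most $D$. Let a factor $f$ have degree $\nu_f$ in the variable being eliminated, and $\delta_f$ in some other variable. In the latter variable, its coefficients and discriminant have degrees summing to at most $3\nu_f\delta_f$, and $\res(f,g)$ has degree at most $\nu_f\delta_g+\nu_g\delta_f$. A factor with $\nu_f=0$ contributes $\delta_f$. The total is at most $3D^2$.

So after $i$ projections with $P$, or with a subset of it, we may take $3D=(3md)^{2^i}$. Each cylinder is split into at most $2D+1\leq3D$ cells, and multiplying over $0\leq i<n$ gives the bound. This covers the EC algorithm. It also covers Lazard's method, which uses a subset of $P$ and yields a sign-invariant CAD for every input \citep{MPP19}.
\end{proof}

\begin{theorem}
\label{thm:Upper}
For equations of degree at most $d$ in $n\geq2$ variables, the reduced lex basis has $(nd)^{O(n2^n)}$ elements. It has a sign-invariant CAD with $(nd)^{O(n4^n)}$ cells, and the EC algorithm applied to it obeys the same bound.
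\end{theorem}

\begin{proof}
By \citet{Dube1990}, an ideal generated in total degree at most $\delta$ has, for any ordering, a GB of total degree at most $\Delta=\lfloor2(\delta^2/2+\delta)^{2^{n-1}}\rfloor$. Here $\delta=nd$. The reduced basis therefore has at most $(\Delta+1)^n$ elements.

To bound their degree we use weights, as do \citet{KM96}. Give the $i$th variable weight $(\Delta+1)^{i-1}$. On monomials of total degree at most $\Delta$, lex agrees with comparison of weights. So reduction by Dub\'e's basis replaces each monomial by monomials of lower weight, and the reduced basis has degree below $(\Delta+1)^n$. Now apply Lemma~\ref{lem:Upper}.
\end{proof}

\subsection{The lexicographic ordering}

\begin{theorem}
\label{thm:Lex}
Let $\varepsilon\in\{0,1\}$, and precondition with the reduced lex basis. In each case below there are integer polynomials $f_1=z^{s+1}+\varepsilon z$ and $f_2=y+zg$, with $g$ free of $y$, for which the EC algorithm without preconditioning gives five cells when $z$ and $y$ are designated.
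\begin{enumerate}
\item[(a)] For all large $n$, they may be chosen with degree and number of terms $O(n^2)$ and coefficients of absolute value at most $n$, so that $\G$ has at least $2^{2^{n-O(n/\log n)}}$ elements with main variable $z$, and preconditioning costs at least
\[
2^{2^{2n-O(n/\log n)}}\ \text{cells.}
\]
\item[(b)] For fixed $n\geq9$ and all large $d$, they may be chosen with degree at most $d$, so that $\G$ has more than $(d-1)^{2^{n-8}}$ elements with main variable $z$, and preconditioning costs
\[
\Omega_n\bigl(d^{\,4^{n-7}}\bigr)\ \text{cells.}
\]
\end{enumerate}
For $\varepsilon=1$ the ideal $(f_1,f_2)$ is radical and its complex variety is smooth.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:Runs}, \ref{lem:Nested} and~\ref{lem:Main}, with $q(p+3)\leq n-5$.

For (a), take $e=2$, $p=\lfloor\log_2n\rfloor$ and $q=\lfloor(n-5)/(p+3)\rfloor$. Then $\sigma=O(n^2)$ and $pq=n-O(n/\log n)$. The integers in $f_2$ are $\pm1$ or come from the enlarged system, so their absolute value is at most $2^p\leq n$. With $b=2^{n-6}$,
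\[
\log_2\binom{E+1}{b}\geq b\log_2(E/b)=2^{n-6}\bigl(2^{pq}-n+6\bigr).
\]

For (b), take $e=d-1$, $q=1$ and $p=n-8$. The size $\sigma$ depends only on $n$, so all degrees are at most $d$ once $d$ is large. The binomial coefficient is $\Omega_n(E^b)$, and $E^b=(d-1)^{2^{2n-14}}$.

Finally, eliminating $y$ identifies the quotient ring with $R[u_1,u_2,z]/(f_1)$. For $\varepsilon=1$ the polynomial $f_1$ is squarefree, which gives the last claim.
\end{proof}

\subsection{Other orderings}

\begin{theorem}
\label{thm:Any}
For fixed $n\geq10$ and all large $d$, there are two ECs of degree at most $d$, monic in $z$ and $y$ respectively, with the following properties. Without preconditioning, the EC algorithm gives five cells when $z$ and $y$ are designated. For every $(z,y)$-ordering, preconditioning with the reduced basis costs
\[
\Omega_n\Bigl(d^{\,2^{\lfloor3n/2\rfloor-11}}\Bigr)\ \text{cells.}
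\]
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:Runs}, \ref{lem:Plain} and~\ref{lem:Main} with $e=d-1$ and $j=\lfloor n/2\rfloor-5$. The exponent of $d$ is $2^j\cdot2^{n-6}$.
\end{proof}

\subsection{Summary of complexity analysis}

Table~\ref{tab:Summary} compares the bounds for fixed $n$. The lower bound with preconditioning has a larger exponent than the upper bound without it from $n=14$ for lex, and from $n=22$ for every $(z,y)$-ordering.

\begin{table}[ht]
\caption{Worst case exponent of $d$ in the cell count for two ECs, with $n$ fixed.}
\label{tab:Summary}
\begin{center}
\begin{tabular}{ll}
Preconditioning & Exponent of $d$\\
\hline\hline
None & at most $2^n-1$\\
Any $(z,y)$-ordering & at least $2^{\lfloor3n/2\rfloor-11}$\\
Lex & between $4^{n-7}$ and $O(n4^n)$
\end{tabular}
\end{center}
\end{table}

For degree $O(n^2)$, or any larger polynomial bound, Theorems~\ref{thm:Upper} and~\ref{thm:Lex}(a) place the worst case double exponent after lex preconditioning between $2n-O(n/\log n)$ and $2n+O(\log n)$.

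For two ECs, the exponent of $d$ derived by \citet[Section 8.2]{EBD20} is $2^n-5$. That estimate cannot bound the cells built if $m$ counts the polynomials before the ECs are replaced. If $m$ is counted afterwards, then $m$ may itself exceed $(d-1)^{2^{n-8}}$.

\section{Caveats and Lessons for Implementations}
\label{SEC:Caveats}

Our lower bounds are for the reduced basis, which is the one computer algebra systems normally return, and for a fixed variable ordering. For the EC algorithm they count the cells of the base phase. We do not claim that a viable run goes on to complete its lifting, but it has built those cells before it first tests for nullification. The bound for sign-invariant CADs does not depend on any algorithm.

The inputs are designed for the purpose, so they do not conflict with experiments in which preconditioning usually helps. They do show that neither passing to the radical (for lex) nor changing the tie-break in the ordering gives a worst case guarantee.

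The extra cells arise from basis elements that are never designated. \citet[Section 7.4]{EBD20} also describe a second way to use a GB, in which the original ECs are kept and only the designated elements are added. Our lower bounds do not apply to it, and they give a reason to prefer it to outright replacement.

\section{Summary}
\label{SEC:Summary}

Two ECs of polynomial size can have a reduced lexicographic basis with $2^{2^{n-o(n)}}$ elements in the main variable. Replacing ECs by this basis raises the worst case double exponent of CAD from at most $n+o(n)$ to $2n\pm o(n)$. For fixed large $n$, the worst case exponent of $d$ increases under every ordering that is lexicographic in the two constrained variables.

It remains to find the true exponent when ties are broken by a degree ordering, where we have only the lower bound of Theorem~\ref{thm:Any}. We also do not know whether the double exponent $2n$ can be approached with ECs of bounded degree.

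\end{document}
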